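# A Short Proof of Villa's Theorem on Well-Posedness and AW-Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ converge to $f$ in the Attouch–Wets sense, all functions being proper, lower semicontinuous and bounded from below on a normed space. If every asymptotically minimizing sequence converges, then $f$ is Tikhonov well-posed. If $f$ is well-posed, then every bounded asymptotically minimizing sequence converges to its minimizer. We deduce both statements directly from the definitions, by comparing infima outside a ball. This gives a short proof of a theorem of Villa, with the corrections that its printed statement requires. We also shorten the proofs of her results on convex regularization and on integral functionals with nonnegative integrands of dominated linear growth.

*Keywords:* AW-convergence, Tikhonov well-posedness, integral functionals

*Mathematics Subject Classification:* 49K40

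## 1. Introduction

This note concerns two forms of stability of a minimization problem. One is Tikhonov well-posedness, which asks that all minimizing sequences converge to a unique minimizer (see [6]). The other is the convergence of approximate minimizers when the function is perturbed in the sense of Attouch and Wets [1], [2]. Beer and Lucchetti [3] proved the two equivalent for convex functions. Villa's main result [11, Theorem 3.5] removes convexity, assuming equibounded sublevel sets.

Her proof of stability uses a sequential characterization of AW-convergence [10], a lemma on the convergence of optimal values, and the Furi–Vignoli criterion [7]. Stability can also be derived from the estimates for near-minimizers and sublevel sets of Royset [9, Propositions 2.2 and 2.3], which go back to [2]. Those estimates do not address the converse implication.

In Section 3 we obtain both implications by comparing the infimum over the whole space with the infimum outside a ball. Each becomes one chain of inequalities. We construct no companion sequence for the limit function and need no bounds on the values of the approximating functions. Stability does not even use the convergence of the optimal values.

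The two elementary inequalities on which the argument rests are proved in Lemma 3.1, and we do not claim them as new. The first is familiar from epi-convergence. The second is a qualitative form of [9, Proposition 2.3], in the spirit of the gap functionals of [4].

Read literally, both halves of [11, Theorem 3.5] admit counterexamples. We prove the statements that the argument in [11] establishes, and also every true instance of the printed ones (Corollary 3.4 and Remark 3.6).

Section 3 ends with a short proof of Villa's theorem on convex regularization. In Section 4 we reduce her theorem on integral functionals to one application of Lebesgue's theorem, by a device borrowed from Brezis and Lieb [5].

## 2. Definitions and preliminaries

Throughout, $X$ is a normed space with closed unit ball $U$, and $X\times\mathbb R$ carries the maximum norm. For $f:X\to(-\infty,+\infty]$ and $A\subset X$ we put
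$$v(f;A):=\inf_A f,\qquad v(f):=v(f;X),\qquad \operatorname{lev}(f;\alpha):=\{x: f(x)\le\alpha\},$$
with $\inf\emptyset=+\infty$. We write $\mathcal F(X)$ for the set of proper, lower semicontinuous functions on $X$ that are bounded from below.

The excess of a set $C$ over a set $D$ is $e(C,D):=\sup_{z\in C}d(z,D)$, with $e(\emptyset,D)=0$. By $C_\rho$ we denote the set of points of $C$ of norm at most $\rho$.

**Definition 2.1.** Let
$$\operatorname{haus}_\rho(f,g):=\max\{e((\operatorname{epi}f)_\rho,\operatorname{epi}g),\ e((\operatorname{epi}g)_\rho,\operatorname{epi}f)\}.$$
We write $f=\tau_{aw}\text{-}\lim f_n$ if $\operatorname{haus}_\rho(f,f_n)\to0$ for all large $\rho$, or equivalently for all $\rho>0$.

**Definition 2.2.** Let $f,f_n\in\mathcal F(X)$. A sequence $x_n$ is *minimizing* if $f(x_n)\to v(f)$, and *asymptotically minimizing* if $f_n(x_n)-v(f_n)\to0$. The function $f$ is *well-posed* if it has a unique minimizer and all minimizing sequences converge to it.

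Given $x_0\in X$, set $G_r:=\{x:\|x-x_0\|>r\}$. Then $f\in\mathcal F(X)$ is well-posed with minimizer $x_0$ if and only if
$$v(f;G_r)>v(f)\quad\text{for every } r>0. \tag{1}$$
Indeed, (1) says that no minimizing sequence stays in any $G_r$. Since subsequences of minimizing sequences are minimizing, this means that all of them converge to $x_0$. Lower semicontinuity then makes $x_0$ a minimizer, and constant sequences show that it is the only one.

## 3. Well-posedness under non convex AW-perturbations

**Lemma 3.1.** *Let $f,f_n\in\mathcal F(X)$ and $f=\tau_{aw}\text{-}\lim f_n$. If $G$ is open, $A$ is bounded and $r>0$, then*
$$\limsup v(f_n;G)\le v(f;G), \tag{2}$$
$$v(f;A+rU)\le\liminf v(f_n;A). \tag{3}$$

**Proof.** If a real number $\alpha$ exceeds $v(f;G)$, then $(x,\alpha)\in\operatorname{epi}f$ for some $x\in G$. The distance from this point to $\operatorname{epi}f_n$ tends to $0$ and $G$ is open, so $\limsup v(f_n;G)\le\alpha$.

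If $\alpha$ exceeds $\liminf v(f_n;A)$, then $\operatorname{epi}f_n$ meets the bounded set $A\times\{\alpha\}$ for infinitely many $n$. Hence $\operatorname{epi}f$ has points arbitrarily close to that set, so $v(f;A+rU)\le\alpha$. □

We can now prove the main result.

**Theorem 3.2.** *Let $f,f_n\in\mathcal F(X)$ and $f=\tau_{aw}\text{-}\lim f_n$.*

1. *If every asymptotically minimizing sequence converges, then $f$ is well-posed.*
2. *If $f$ is well-posed, then every bounded asymptotically minimizing sequence converges to the minimizer of $f$.*

**Proof.** 1. Choose an asymptotically minimizing sequence $x_n$, and let $x_0$ be its limit. Applying (3) to the bounded set of its terms gives
$$v(f)\le\liminf f_n(x_n)=\liminf v(f_n).$$
Fix $r>0$. No asymptotically minimizing sequence $z_n$ lies in $G_r$, since $x_1,z_2,x_3,z_4,\dots$ would be asymptotically minimizing and divergent. So the nonnegative quantities $v(f_n;G_r)-v(f_n)$ do not tend to $0$. By (2),
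$$v(f;G_r)-v(f)\ \ge\ \limsup\,[v(f_n;G_r)-v(f_n)]\ >\ 0,$$
which is (1).

2. Let $x_0$ be the minimizer, and let $x_n\in mU$ be asymptotically minimizing. Fix $r>0$ and put $A:=G_{2r}\cap mU$, so that $A+rU\subset G_r$. Using in turn (2) with $G=X$, (1) and (3), we get
$$\limsup f_n(x_n)\ \le\ v(f)\ <\ v(f;G_r)\ \le\ \liminf v(f_n;A).$$
Thus for large $n$ we have $x_n\notin A$, that is, $\|x_n-x_0\|\le2r$. □

To state the result in Villa's terms, we give a name to her Assumption 3.4. As in her definition of asymptotically minimizing sequences, the $f_n$ are bounded from below.

**Definition 3.3.** A pair of sequences $(\epsilon_n,f_n)$ is *admissible* for $f$ if $0<\epsilon_n\to0$, $f_n\in\mathcal F(X)$, $f=\tau_{aw}\text{-}\lim f_n$, and the sets
$$L_n:=\operatorname{lev}(f_n;v(f_n)+\epsilon_n)$$
lie in a fixed ball for all large $n$.

**Corollary 3.4 (Villa's theorem).** *Let $f\in\mathcal F(X)$.*

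1. *If for some admissible pair every asymptotically minimizing sequence converges, then $f$ is well-posed.*
2. *If $f$ is well-posed, then for every admissible pair each sequence $x_n\in L_n$ converges to the minimizer of $f$.*
3. *Suppose $\operatorname{lev}(f;\alpha)$ is bounded for some $\alpha>v(f)$. If for every admissible pair each sequence $x_n\in L_n$ converges, then $f$ is well-posed.*

**Proof.** Parts 1 and 2 are special cases of Theorem 3.2, since a sequence $x_n\in L_n$ is bounded and asymptotically minimizing.

For part 3, let $x_n$ be minimizing; we may assume that all $f(x_n)$ are finite. The pair $\epsilon_n:=f(x_n)-v(f)+1/n$, $f_n:=f$ is admissible and $x_n\in L_n$, so $x_n$ converges. Now apply Theorem 3.2(1) with $f_n=f$. □

The printed statement in [11] differs in two respects. Its stability half speaks of all asymptotically minimizing sequences, although the proof treats $x_n\in L_n$. Its converse half assumes convergence for all admissible pairs, without requiring that one exist. The proof of that half takes $f_n=f$, which presupposes the bounded sublevel set of part 3. These points cannot be ignored.

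**Example 3.5.** Let $X=\mathbb R$. Note that uniform convergence on bounded sets implies AW-convergence.

(a) Let $f(x)=|x|$, and let $f_n$ agree with $f$ except that $f_n(n)=1/n$. With $\epsilon_n=1/(2n)$ we have $L_n=[-\epsilon_n,\epsilon_n]$, so the pair is admissible. Although $f$ is well-posed, the asymptotically minimizing sequence $x_n=n$ diverges.

(b) The function $f(x)=e^x$ is not well-posed and has no admissible pair, so it satisfies the printed hypothesis of the converse vacuously. Indeed, if $L_n\subset mU$ for large $n$, then $v(f_n;mU)=v(f_n)$ for those $n$. Lemma 3.1 would give $e^{-m-1}\le v(f)=0$.

(c) The function $f(x)=|x|/(1+x^2)$ is not well-posed, and the pair $\epsilon_n=1/n$, $f_n=f+|\cdot|/n$ is admissible. Yet for every admissible pair each sequence $x_n\in L_n$ tends to $0$. This follows from the proof of Theorem 3.2(2) with $x_0=0$ and with $v(f;A+rU)>0$ in place of $v(f;G_r)$. So the sublevel set hypothesis in part 3 cannot be dropped.

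**Remark 3.6.** The corrections lose nothing. A convergent sequence is bounded, so Theorem 3.2(2) covers every sequence for which the printed conclusion holds. If the $f_n$ are admissible with every positive null sequence $\epsilon_n$, it covers all asymptotically minimizing sequences.

Also, by (1), a well-posed $f$ has a bounded sublevel set above its infimum, and hence the admissible pair $(1/n,f)$. So the printed converse fails whenever there is no admissible pair, and follows from Corollary 3.4(1) whenever there is one.

Condition (1) also yields [11, Theorem 3.10]. Let $\hat f$ denote the greatest convex lower semicontinuous minorant of $f$.

**Theorem 3.7 (Villa).** *Let $f\in\mathcal F(X)$ with $\min f=f(0)=0$. Then $\hat f$ is well-posed if and only if $f$ is well-posed and $\liminf_{\|x\|\to\infty}f(x)/\|x\|>0$.*

**Proof.** We have $0\le\hat f\le f$, so $\min\hat f=\hat f(0)=0$. We use (1) with $x_0=0$.

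If $\hat f$ satisfies (1), so does $f$. Choose $\delta>0$ with $\hat f\ge\delta$ on $G_{1/2}$. For $\|x\|\ge1$, convexity gives
$$f(x)\ge\hat f(x)\ge\|x\|\,\hat f(x/\|x\|)\ge\delta\|x\|.$$

Conversely, fix $r>0$. Choose $\delta,M,R>0$ such that $f\ge\delta$ on $G_r$ and $f\ge M\|\cdot\|$ on $G_R$. With $c:=\min\{M,\delta/R\}$ we have $f\ge c\|\cdot\|$ on $G_r$, and therefore $f\ge c(\|\cdot\|-r)$ on $X$. This minorant is convex and continuous, so it also minorizes $\hat f$. Hence $v(\hat f;G_{2r})\ge cr>0$. □

## 4. Dominated convergence for integral functionals

Let $(T,\mathcal A,\mu)$ be a complete finite measure space, let $1<p<\infty$, and let $p'$ be the conjugate exponent. We use two standard facts [8, Theorems 2A, 2K and 1C]:

- A function $g$ on $T\times\mathbb R^m$, with each $g(t,\cdot)$ proper and lower semicontinuous, is a normal integrand exactly when it is $\mathcal A\otimes\mathcal B(\mathbb R^m)$-measurable.
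- If $g$ is normal and each $g(t,\cdot)$ attains its minimum, then a minimizer can be chosen measurably in $t$.

For a normal integrand $g\ge0$ and $u\in L^p=L^p(T;\mathbb R^m)$, put $I_g(u):=\int_Tg(t,u(t))\,d\mu$.

The following is [11, Theorem 4.3]. Its proof there uses Egorov's theorem and estimates on several exceptional sets. Subtracting $\epsilon|u_n|^p$ from the error, as in [5], makes these unnecessary.

**Theorem 4.1 (Villa).** *Let $f,f_n:T\times\mathbb R^m\to[0,+\infty)$ be normal integrands, all bounded above by $\varphi(t)|x|+\psi(t)$, where $\varphi,\psi:T\to[0,+\infty)$, $\varphi\in L^{p'}$ and $\psi\in L^1$. If $f(t,\cdot)=\tau_{aw}\text{-}\lim f_n(t,\cdot)$ for almost every $t$, then $I_f=\tau_{aw}\text{-}\lim I_{f_n}$ on $L^p$.*

**Proof.** The functionals are finite by Hölder's inequality and lower semicontinuous by Fatou's lemma. Let $(g_n,h_n)$ stand either for $(f,f_n)$ for all $n$, or for $(f_n,f)$ for all $n$. Choosing points that nearly attain the excesses in Definition 2.1, we see that it suffices to prove
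$$d\big((u_n,\alpha_n),\operatorname{epi}I_{h_n}\big)\to0 \tag{4}$$
for every bounded sequence $(u_n,\alpha_n)\in\operatorname{epi}I_{g_n}$.

Fix $\epsilon>0$. Let $w_n(t)$ be a measurable minimizer of $h_n(t,\cdot)$ on the compact ball $\{y:|y-u_n(t)|\le\epsilon\}$. It exists because adding the indicator function of this ball to $h_n$ gives a normal integrand. Set
$$r_n(t):=\big[h_n(t,w_n(t))-g_n(t,u_n(t))-\epsilon|u_n(t)|^p\big]^+.$$
Since $h_n(t,w_n(t))\le h_n(t,u_n(t))$ and $g_n\ge0$,
$$r_n\ \le\ \big[\varphi|u_n|+\psi-\epsilon|u_n|^p\big]^+\ \le\ \psi+\epsilon^{-1/(p-1)}\varphi^{p'}\in L^1. \tag{5}$$
The last inequality holds because $\varphi s-\epsilon s^p\le0$ for $s\ge(\varphi/\epsilon)^{1/(p-1)}$.

Fix $t$ at which the integrands AW-converge, and consider the indices $n$ with $r_n(t)>0$. By the first inequality in (5), the corresponding $u_n(t)$ form a bounded set. So the points $(u_n(t),g_n(t,u_n(t)))$ lie in a ball of some radius $\rho$ independent of $n$.

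Let $0<\eta<\epsilon$. For any such index with $\operatorname{haus}_\rho(f(t,\cdot),f_n(t,\cdot))<\eta$, there is $y$ with
$$|y-u_n(t)|<\eta,\qquad h_n(t,y)<g_n(t,u_n(t))+\eta,$$
whence $r_n(t)\le\eta$. Thus $r_n\to0$ almost everywhere, and Lebesgue's theorem gives $\int_Tr_n\,d\mu\to0$.

Finally,
$$\|w_n-u_n\|_p\le\epsilon\,\mu(T)^{1/p},\qquad I_{h_n}(w_n)\le\alpha_n+\epsilon\|u_n\|_p^p+\int_Tr_n\,d\mu.$$
As $u_n$ is bounded in $L^p$ and $\epsilon$ is arbitrary, (4) follows. □

## References

[1] H. Attouch, R. Wets: Quantitative stability of variational systems: I. The epigraphical distance, Trans. Amer. Math. Soc. 328 (1991) 695–729.

[2] H. Attouch, R. Wets: Quantitative stability of variational systems: II. A framework for nonlinear conditioning, SIAM J. Optim. 3 (1993) 359–381.

[3] G. Beer, R. Lucchetti: Convex optimization and the epi-distance topology, Trans. Amer. Math. Soc. 327 (1991) 795–813.

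[4] G. Beer, R. Lucchetti: Weak topologies for the closed subsets of a metrizable space, Trans. Amer. Math. Soc. 335 (1993) 805–822.

[5] H. Brezis, E. Lieb: A relation between pointwise convergence of functions and convergence of functionals, Proc. Amer. Math. Soc. 88 (1983) 486–490.

[6] A. L. Dontchev, T. Zolezzi: Well-Posed Optimization Problems, Lecture Notes in Mathematics 1543, Springer, Berlin (1993).

[7] M. Furi, A. Vignoli: About well-posed optimization problems for functionals in metric spaces, J. Optim. Theory Appl. 5 (1970) 225–229.

[8] R. T. Rockafellar: Integral functionals, normal integrands and measurable selections, in: Lecture Notes in Mathematics 543, Springer, Berlin (1976) 157–207.

[9] J. O. Royset: Stability and error analysis for optimization and generalized equations, SIAM J. Optim. 30 (2020) 752–780.

[10] P. Shunmugaraj, D. V. Pai: On stability of approximate solutions of minimization problems, Numer. Funct. Anal. Optim. 12 (1991) 593–610.

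[11] S. Villa: AW-convergence and well-posedness of non convex functions, J. Convex Anal. 10 (2003) 351–364.
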